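# The Cost of a Nearly Minimal Batch in Sparse Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch mode sparse active learning selects $k$ samples from a pool in $\mathbb R^d$ so that the pool has representations of small mean $\ell^1$ norm. For $k=d+s$ with $0\le s\le d$, a batch of maximum volume achieves mean norm $O(d/\sqrt{s+1})$, while the known lower bounds are of order $\sqrt d$. We show that the upper bound is optimal for large $d$ whenever $\sqrt d\le s\le d$, even for unit vectors with nonnegative inner products. For $s<\sqrt d$ we prove a lower bound of order $d^{3/4}$; the exact worst case in this range remains open. For $n$ independent uniform unit vectors, with $4d\le n\le e^d$, we determine the optimum for every $0\le s\le d$: with high probability it is $\Theta\big(d\,(s^2+d\ln(n/d))^{-1/4}\big)$.**

***Keywords*—batch mode sparse active learning; subset selection; lower bounds; random matrices**

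## I. Introduction

A sparse classifier writes an unlabeled sample as a combination of labeled ones, with coefficients of least $\ell^1$ norm. Shi and Zhao [15] turned this into a rule for choosing which samples to label. Their BMSAL-L1 method looks for the batch that minimizes the sum of these norms over the pool. You et al. [17] later studied the maximum of a regularized version of the same quantity.

The guarantee stated in [15] concerns a large constant minus this sum, so it does not say how small the norms can be made. We ask what the best batch can achieve. In dimension $d$, a batch needs $d$ samples to represent the pool at all. Since labels are expensive, we study batches of size $d+s$ with $0\le s\le d$.

The known upper bounds come from volume maximization. A barycentric spanner [2] gives norm at most $d$ when $s=0$. The exchange argument of [13, 3] gives $\sqrt{d(d+s)/(s+1)}$ in general, as stated explicitly by Fampa and Lee [6]. The same dependence on $s$ appears in the best known bound for the $\ell^2$ version of the problem [1, 12].

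However, the lower bounds of Bhaskara et al. [3] and Fampa and Lee [6] stop at order $\sqrt d$, and we know of no larger one for the mean norm in the literature. This leaves a factor of order $\sqrt{d/(s+1)}$. In particular, they leave open whether the extra labels improve the order of the optimum at all.

Two related lines of work concern random vectors. Dong and Rudelson [5] showed that exponentially many samples are necessary and sufficient for a random frame to contain a basis of bounded condition number. Work on the Banach–Mazur distance to the cube, from Szarek [16] to Friedland [7], treats the largest $\ell^1$ norm when the basis may lie anywhere in the symmetric convex hull. The exponent of $d$ in that problem is now known to be $2/3$ (see [7]). In active learning the basis must consist of samples, and we find that even the mean norm then has exponent at least $3/4$.

### A. Challenges and Contributions

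There are three obstacles to overcome.

- **The mean.** It is easy to make one sample expensive. With $d+1$ vectors in general position that sum to zero, the omitted vector has norm $d$, but the mean is below $2$. We construct a pool of $8d$ unit vectors in which, for every batch of size $d+s$, all but $O(\sqrt d)$ unselected samples have norm $\Omega\big(d/\sqrt{s+\sqrt d}\big)$. This matches the upper bound for $\sqrt d\le s\le d$ (Theorem 2).
- **The number of batches.** A lower bound must hold for exponentially many batches at once. We test $r$ unselected samples together, and show that all of them are cheap with probability only $e^{-\Omega(r^2)}$.
- **Sharpness.** On uniform random pools of size $4d\le n\le e^d$, we prove that our lower bound is attained up to a constant for every $0\le s\le d$ (Theorem 1). For small $s$ the batches that attain it are very rare, and we find them by a weighted second moment argument.

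The lower bound builds on Gluskin's volume method [9] and on Szarek's use of $e^{-cr^2}$ tail estimates in union bounds [16]. Strengthening a weak second moment estimate by concentration is an idea of Frieze [8]. We do not use the submodularity statements of [15].

Section II fixes the model and the tools. Section III proves matching bounds for random pools. Section IV derives hard data sets under the assumptions of [15], and Section V states what remains open.

## II. The $\ell^1$ Selection Cost

### A. The Model

A *pool* is a family $\mathcal S=(x_1,\dots,x_n)$ of vectors in $\mathbb R^d$. A *batch* $\mathcal D$ is a subfamily, which we identify with the matrix having these columns. Define

$$v_x(\mathcal D)=\min\{\|\alpha\|_1:\mathcal D\alpha=x\},\qquad \operatorname{cost}(\mathcal D)=\frac1n\sum_{j=1}^n v_{x_j}(\mathcal D),$$

where $v_x(\mathcal D)=\infty$ if $x$ is outside the span of $\mathcal D$. The BMSAL-L1 score [15, eq. (8)] is $\Lambda-n\operatorname{cost}(\mathcal D)$ for a constant $\Lambda$. Let $\operatorname{OPT}(\mathcal S,k)$ be the least cost of a batch of size $k$. It is nonincreasing in $k$.

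We call a pool *admissible* if it consists of unit vectors with pairwise nonnegative inner products, as assumed in [15]. A *uniform pool* consists of independent uniform unit vectors. A *Gaussian* vector or matrix has independent $N(0,1)$ entries.

| Symbol | Meaning |
|---|---|
| $d,\ n$ | Dimension and pool size |
| $k=d+s$ | Batch size, with $s$ extra labels |
| $H$ | $d\ln(n/d)$ |
| $W(d,k)$ | Supremum of $\operatorname{OPT}(\mathcal S,k)$ over admissible pools in $\mathbb R^d$ with $n\ge k$ |
| $c,\ C$ | Positive absolute constants, which may change between occurrences |

*Table I. Notation*

Throughout, $d$ is larger than a suitable absolute constant. For matrices, $\|\cdot\|$ is the operator norm and $\dagger$ is the pseudoinverse.

### B. Known Bounds and Tools

We first recall the upper bound, with its short proof.

**Lemma 1** ([13, 3, 6]). *For every pool in $\mathbb R^d$ and $d\le k\le n$, some batch of size $k$ satisfies $v_x(\mathcal D)\le\sqrt{kd/(k-d+1)}$ for all $x\in\mathcal S$.*

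*Proof:* The bound increases with $d$, so assume that the pool spans $\mathbb R^d$. Choose $\mathcal D$ to maximize $\varphi(\mathcal D)=\det(\mathcal D\mathcal D^T)$. Selected samples have $v_x\le1$. For an unselected $x$, the Cauchy–Binet formula gives

$$(k+1-d)\,\varphi(\mathcal D+x)=\sum_{b\in\mathcal D+x}\varphi(\mathcal D+x-b)\le(k+1)\,\varphi(\mathcal D).$$

Since $\varphi(\mathcal D+x)=(1+\|\mathcal D^\dagger x\|_2^2)\varphi(\mathcal D)$, we get $\|\mathcal D^\dagger x\|_2^2\le d/(k-d+1)$. Cauchy–Schwarz finishes the proof. ■

We use three standard facts about Gaussian matrices.

**(T1)** [4] A $\lambda$-Lipschitz function of a Gaussian vector exceeds its mean by $\lambda u$ with probability at most $e^{-u^2/2}$, and the same holds below the mean. For a Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt b-u$ and $\sigma_{\max}\le\sqrt a+\sqrt b+u$ fails with probability at most $e^{-u^2/2}$.

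**(T2)** [10, Prop. 10.4] If $G$ is a Gaussian $d\times(d-r)$ matrix and $4\le r\le d/2$, then with probability at least $1-5\cdot2^{-r}$,

$$\|G^\dagger\|_F\le8\sqrt{d/r}\qquad\text{and}\qquad\|G^\dagger\|\le8\sqrt d/r.\tag{1}$$

**(T3)** [14, Sec. 3.3] Let $\Gamma_1,\Gamma_2$ be independent Gaussian matrices of sizes $a\times r$ and $b\times r$, with $a,b\ge r$. The eigenvalues of $(\Gamma_1^T\Gamma_1+\Gamma_2^T\Gamma_2)^{-1}\Gamma_1^T\Gamma_1$ have joint density on $(0,1)^r$ proportional to

$$\prod_i\lambda_i^{(a-r-1)/2}(1-\lambda_i)^{(b-r-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$

We also use the Chernoff bounds

$$\Pr(\chi^2_N\ge16N)\le e^{-3N},\qquad\Pr(\chi_N^2\le N/169)\le e^{-2N}.\tag{2}$$

A uniform pool is obtained by normalizing a Gaussian pool. If $n\le e^d$, then by (2) all the Gaussian lengths lie in $[\sqrt d/13,\,4\sqrt d]$ with probability at least $1-2e^{-d}$. On this event, normalization changes every $v_{x_j}(\mathcal D)$ by a factor of at most $52$. We may therefore work with Gaussian pools.

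## III. The Proposed Bounds

### A. A Lower Bound for All Batches

The first step is to show that several unselected samples are rarely cheap together.

**Lemma 2.** *Let $G$ be a Gaussian $d\times k$ matrix with $k=d+s$ and $s\ge0$. Let $g_1,\dots,g_r$ be further independent Gaussian vectors. For every $t>0$,*

$$\Pr\big(v_{g_j}(G)\le t\text{ for all }j\le r\big)\le e^{-3r(s+r)}+\left(\frac{24\,kt\sqrt{s+r}}{d^2}\right)^{dr}.$$

*Proof:* The equation $G\alpha=g_j$ says that $(-\alpha,e_j)$ belongs to the kernel of $[G,g_1,\dots,g_r]$. Hence this kernel determines all $r$ costs. By rotation invariance, it is a uniformly distributed subspace of $\mathbb R^{k+r}$ of dimension $s+r$.

We may therefore replace it by the range of a Gaussian $(k+r)\times(s+r)$ matrix. Let $Z_1$ consist of the first $k$ rows of that matrix and $Z_2$ of the last $r$. The costs have the same joint law as

$$v_j=\min\{\|Z_1u\|_1:Z_2u=e_j\},\qquad j=1,\dots,r.$$

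By (2), we have $\|Z_2\|_F^2\le16r(s+r)$ except with probability $e^{-3r(s+r)}$. Fix such a $Z_2$ of rank $r$. The AM–GM inequality gives

$$\det(Z_2Z_2^T)\le\big(16(s+r)\big)^r.\tag{3}$$

The restrictions of $Z_1$ to $\ker Z_2$ and to its orthogonal complement are independent. Condition on the first restriction. Almost surely $F=Z_1(\ker Z_2)$ has dimension $s$. Let $P$ be a $d\times k$ matrix with orthonormal rows and kernel $F$, and let $\mathcal K$ be the image under $P$ of the unit $\ell^1$ ball. The solutions of $Z_2u=e_j$ form the set $Z_2^\dagger e_j+\ker Z_2$, so

$$v_j\le t\iff PZ_1Z_2^\dagger e_j\in t\mathcal K.\tag{4}$$

The columns of $Z_2^\dagger$ are orthogonal to $\ker Z_2$. Under our conditioning, the $d$ rows of $PZ_1Z_2^\dagger$ are therefore independent with law $N(0,(Z_2Z_2^T)^{-1})$. By (3), the density of this matrix on $\mathbb R^{d\times r}$ is at most

$$\left(4\sqrt{s+r}\big/\sqrt{2\pi}\right)^{dr}.\tag{5}$$

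It remains to bound the volume of $\mathcal K$. A representation of least $\ell^1$ norm can be chosen with linearly independent support. Thus $\mathcal K$ is covered by the symmetric convex hulls of the sets of $d$ columns of $P$. These columns have length at most one, so

$$\operatorname{vol}(\mathcal K)\le\binom kd\frac{2^d}{d!}\le\left(\frac{2e^2k}{d^2}\right)^d.$$

By (4), the conditional probability that all $v_j\le t$ is at most (5) times $\operatorname{vol}(t\mathcal K)^r$. The lemma follows because $8e^2/\sqrt{2\pi}<24$. ■

The quadratic exponent means that we need only about $\sqrt{\ln|\mathcal F|}+\ln n$ test samples to handle a family $\mathcal F$ of batches.

**Lemma 3.** *Let $d\le k=d+s\le4d$ and $k\le n\le e^d$. Fix a nonempty family $\mathcal F$ of $k$-subsets of $\{1,\dots,n\}$ and an integer $r$ with*

$$\max\big\{\sqrt{\ln|\mathcal F|},\ \ln n\big\}\le r\le4d.$$

*With probability at least $1-2e^{-r^2}-2e^{-d}$, a uniform pool has the following property. For every batch $\mathcal D$ indexed by $\mathcal F$, fewer than $r$ unselected samples $x$ satisfy $v_x(\mathcal D)\le cd/\sqrt{s+r}$.*

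*If $n\ge4d$, one may take $\mathcal F$ to be all $k$-subsets and $r=\lceil3\sqrt H\rceil$.*

*Proof:* Apply Lemma 2 with $t=e^{-12}d/(96\sqrt{s+r})$. Its bound is at most $e^{-3r^2}+e^{-12dr}\le2e^{-3r^2}$. There are at most $|\mathcal F|n^r\le e^{2r^2}$ ways to choose a batch and $r$ unselected samples. A union bound proves the property for Gaussian pools, and normalization transfers it to uniform pools.

For the last statement, note that $d\le H\le d^2$, so $r\le3d$. Moreover,

$$\ln\binom nk\le4d\ln\frac{en}d\le8H,\qquad\ln n=\ln\frac nd+\ln d\le2\sqrt H.\qquad■$$

### B. A Matching Batch

We now show that a Gaussian pool with $4d\le n\le e^d$ contains a basis of cost $O(d/H^{1/4})$. Put

$$L=\lfloor n/d\rfloor,\qquad\delta=\tfrac1{200},\qquad r=\lfloor\delta\sqrt{d\ln L}\rfloor,\qquad m=d-r.$$

Then $L\ge4$ and $c\sqrt H\le r\le\delta d$. In particular, $r$ is large when $d$ is large.

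Reserve $r$ samples as the columns of a matrix $Y$. From the other samples, form $m$ disjoint groups of size $L$. Each $I\in\{1,\dots,L\}^m$ picks one sample per group and gives a $d\times m$ matrix $G_I$. Let the columns of $Q_I$ be an orthonormal basis of the orthogonal complement of its range.

Our batch will be $[G_I,Y]$, for an $I$ such that the $r\times r$ matrix $Q_I^TY$ is well conditioned. To find it, define

$$\Delta_I=\frac{\det(Q_I^TY)^2}{\det(Y^TY)},\qquad\lambda_I=\min_{u\ne0}\frac{\|Q_I^TYu\|_2^2}{\|Yu\|_2^2},\qquad\mu=\mathbb E\,\Delta_I^r.$$

Both $\Delta_I$ and $\lambda_I$ depend on $Y$ only through its range. We write $\mathbb E_Y$ and $\Pr_Y$ when the groups are held fixed. The next lemma shows that the weight $\Delta_I^r$ favors the choices we want.

**Lemma 4.** *For almost every value of the groups and every $I$,*

$$\mathbb E_Y\big[\Delta_I^r\,\mathbf 1\{\lambda_I\ge r/(16d)\}\big]\ge\mu/2.$$

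*Proof:* The eigenvalues of $(Y^TY)^{-1}Y^TQ_IQ_I^TY$ have the law in (T3) with $(a,b)=(r,m)$, whatever $Q_I$ is. Their product is $\Delta_I$ and their minimum is $\lambda_I$. Multiplying the density by $\Delta_I^r/\mu$ gives the law with $(a,b)=(3r,m)$.

Under that law, the least eigenvalue is at least $\sigma_{\min}(\Gamma_1)^2/\|\Gamma\|^2$. Here $\Gamma_1$ has size $3r\times r$, and $\Gamma$ is the $(d+2r)\times r$ matrix obtained by stacking $\Gamma_1$ and $\Gamma_2$. By (T1), with probability at least $1/2$ we have both $\sigma_{\min}(\Gamma_1)\ge\sqrt r/2$ and $\|\Gamma\|\le2\sqrt d$. ■

The correlations between these weights can be computed exactly.

**Lemma 5.** $\ \mathbb E\big(\sum_I\Delta_I^r\big)^2\le2e^{32\delta^2r}(L^m\mu)^2$.

*Proof:* Condition on the range $E$ of $Y$. List the columns of $G_I$ in any fixed order as $g_1,\dots,g_m$, and let $V_i$ be the span of the first $i$. Computing the Gram determinant of $[G_I,Y]$ in two orders gives

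$$\Delta_I=\prod_{i=1}^m\beta_i,\qquad\beta_i=\frac{\operatorname{dist}(g_i,E+V_{i-1})^2}{\operatorname{dist}(g_i,V_{i-1})^2}.$$

Put $\ell=m-i+1$. The nested spaces $(E+V_{i-1})^\perp\subseteq V_{i-1}^\perp$ have dimensions $\ell$ and $\ell+r$. Given the earlier columns, $\beta_i$ therefore has law $\operatorname{Beta}(\ell/2,r/2)$. Its integer moments are $\mathbb E\beta_i^p=\prod_{j=0}^{p-1}\frac{\ell+2j}{\ell+r+2j}$, and so

$$\rho_\ell:=\frac{\mathbb E\beta_i^{2r}}{(\mathbb E\beta_i^r)^2}=\prod_{j=0}^{r-1}\left(1+\frac{2r^2}{(\ell+2j)(\ell+2j+3r)}\right).\tag{6}$$

Suppose that $I$ and $J$ agree in exactly $w$ groups, and list their common columns first. Given these columns, the remaining factors for $I$ and $J$ are independent, with the Beta laws above. Hence

$$\mathbb E[\Delta_I^r\Delta_J^r]=\mu^2e^{\Psi(w)},\qquad\Psi(w)=\sum_{\ell=m-w+1}^m\ln\rho_\ell.$$

We need two bounds on $\Psi$. By (6), $\ln\rho_\ell\le2r^3/\ell^2$, which gives

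$$\Psi(w)\le\theta w\quad\text{for }w\le m/2,\qquad\text{where }\theta=8r^3/m^2.\tag{7}$$

Also, at most $\min(a,r)$ of the pairs $(\ell,j)$ in (6) have $\ell+2j=a$. Thus, for every $w$,

$$\Psi(w)\le\sum_{a\ge1}\frac{2r^2\min(a,r)}{a(a+3r)}\le\frac{2r^2}3+2r^3\sum_{a>r}\frac1{a^2}\le3r^2.\tag{8}$$

For independent uniform $I$ and $J$, the overlap $w$ has law $\operatorname{Bin}(m,1/L)$. By (7) and (8),

$$\frac{\mathbb E(\sum_I\Delta_I^r)^2}{(L^m\mu)^2}=\mathbb Ee^{\Psi(w)}\le\mathbb Ee^{\theta w}+e^{3r^2}\Pr(w>m/2).$$

Since $L\ge4$ and $m\ge d/2$,

$$\Pr(w>m/2)\le\left(\frac{4(L-1)}{L^2}\right)^{m/2}\le L^{-m/10}\le L^{-d/20}\le e^{-3r^2}.$$

So the second term is at most one. For the first, $\theta\le32\delta^2(r/d)\ln L\le\frac12\ln L$, and therefore

$$\mathbb Ee^{\theta w}\le\exp\left(\frac{d\,\theta e^\theta}L\right)\le\exp\left(32\delta^2r\,\frac{\ln L}{\sqrt L}\right)\le e^{32\delta^2r}.\qquad■$$

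Lemma 5 alone gives only an exponentially small probability of success. Its exponent is small enough for concentration in $Y$ to overcome it.

**Lemma 6.** *Let $4d\le n\le e^d$. With probability at least $1-Ce^{-c\sqrt H}$, a Gaussian pool contains a basis $B$ with $\operatorname{cost}(B)\le Cd/H^{1/4}$.*

*Proof:* Call $I$ *regular* if $G_I$ satisfies (1). Apply Markov's inequality to (T2) and to Lemma 5. Except with probability $10\cdot2^{-r}+e^{-\delta^2r}$ over the groups, at least half of all $I$ are regular and

$$\mathbb E_Y\Big(\sum_I\Delta_I^r\Big)^2\le2e^{33\delta^2r}(L^m\mu)^2.$$

Fix such groups, and put

$$N=\sum_{I\text{ regular}}\Delta_I^r\,\mathbf 1\{\lambda_I\ge r/(16d)\},\qquad f(Y)=\max_{I\text{ regular}}\sigma_{\min}(Q_I^TY).$$

Lemma 4 gives $\mathbb E_YN\ge L^m\mu/4$. By Cauchy–Schwarz,

$$\Pr\nolimits_Y(N>0)\ge\frac{(\mathbb E_YN)^2}{\mathbb E_YN^2}\ge\frac1{32}e^{-33\delta^2r}.$$

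The event $N>0$ depends only on the range of $Y$, which is independent of its singular values. By (T1), $\sigma_{\min}(Y)\ge\sqrt d/2$ with probability at least $1/2$. It follows that

$$\Pr\nolimits_Y\big(f\ge\sqrt r/8\big)\ge\frac1{64}e^{-33\delta^2r}.\tag{9}$$

The function $f$ is $1$-Lipschitz in the Frobenius norm. If $\mathbb E_Yf<\sqrt r/16$, then (T1) bounds the left side of (9) by $e^{-r/512}$. This is impossible for large $r$, since $33\delta^2<1/512$. Hence $\mathbb E_Yf\ge\sqrt r/16$, and (T1) gives

$$f(Y)\ge\sqrt r/32\tag{10}$$

except with probability $e^{-r/2048}$.

For regular $I$, the function $Y\mapsto\|G_I^\dagger Y\|_F$ has mean at most $\sqrt r\,\|G_I^\dagger\|_F\le8\sqrt d$ and Lipschitz constant at most $8\sqrt d/r$. Apply (T1) with $u=2\sqrt{d\ln L}\le4r/\delta$, and take a union bound over at most $L^d$ choices. Except with probability $L^{-d}$,

$$\|G_I^\dagger Y\|_F\le C\sqrt d\qquad\text{for all regular }I.\tag{11}$$

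Choose $I$ attaining the maximum in $f$, and let $B=[G_I,Y]$. The equation $G_I\alpha+Y\gamma=x$ has the solution

$$\gamma=(Q_I^TY)^{-1}Q_I^Tx,\qquad\alpha=G_I^\dagger(x-Y\gamma).$$

By (1), (10) and (11),

$$\|B^{-1}\|_F\le\|G_I^\dagger\|_F+\frac{\|G_I^\dagger Y\|_F+\sqrt r}{f(Y)}\le C\sqrt{d/r}.$$

Finally, let $X$ be the $d\times n$ matrix of the whole pool. By (T1), $\|X\|\le3\sqrt n$ except with probability $e^{-n/2}$. Cauchy–Schwarz now gives

$$\operatorname{cost}(B)\le\sqrt{d/n}\,\|B^{-1}X\|_F\le3\sqrt d\,\|B^{-1}\|_F\le Cd/\sqrt r.$$

Since $r\ge c\sqrt H$, both the cost and the probability are as claimed. ■

### C. The Optimum on Uniform Pools

Combining Lemmas 1, 3 and 6 determines the optimum.

**Theorem 1.** *Let $d$ be sufficiently large, $4d\le n\le e^d$ and $0\le s\le d$. With probability at least $1-Ce^{-c\sqrt d}$, a uniform pool $\mathcal S$ of $n$ samples in $\mathbb R^d$ satisfies*

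$$\frac{c\,d}{\big(s^2+d\ln(n/d)\big)^{1/4}}\le\operatorname{OPT}(\mathcal S,d+s)\le\frac{C\,d}{\big(s^2+d\ln(n/d)\big)^{1/4}}.$$

*Proof:* Apply Lemma 3 to all batches, with $r=\lceil3\sqrt H\rceil$. Since $k\le n/2$ and $H\le n$, we have $n-k-r\ge n/4$. Thus, for every batch, at least a quarter of the pool has $v_x\ge cd/\sqrt{s+\sqrt H}$. This proves the lower bound.

Lemma 1 gives $\operatorname{OPT}\le\sqrt2\,d/\sqrt{s+1}$. Lemma 6, normalization and monotonicity in $k$ give $\operatorname{OPT}\le Cd/H^{1/4}$. The smaller of these two bounds has the stated order. ■

For $n=4d$, the optimum stays at order $d^{3/4}$ through the first $\sqrt d$ extra labels, and then falls as $d/\sqrt s$. In general, the freedom to choose among $n$ samples is worth about $\sqrt{d\ln(n/d)}$ extra labels.

## IV. Hard Data Sets

### A. Admissible Data Sets

Uniform pools have negative inner products. Adding one coordinate removes them and preserves the lower bound.

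**Theorem 2.** *For every sufficiently large $d$ there is an admissible pool of $8d$ samples spanning $\mathbb R^d$ with the following property. For every $0\le s\le2d$ and every batch $\mathcal D$ of size $d+s$, all but at most $C\sqrt d$ unselected samples satisfy*

$$v_x(\mathcal D)\ge\frac{c\,d}{\sqrt{s+\sqrt d}}.$$

*Consequently, for $0\le s\le d$,*

$$\frac{c\,d}{\sqrt{s+\sqrt d}}\le W(d,d+s)\le\frac{\sqrt2\,d}{\sqrt{s+1}}.\tag{12}$$

*In particular, $W(d,d+s)=\Theta(d/\sqrt s)$ for $\sqrt d\le s\le d$.*

*Proof:* Draw a uniform pool $u_1,\dots,u_{8d}$ in $\mathbb R^{d-1}$. Apply Lemma 3 in that dimension to all batches of each size from $d$ to $3d$. Here $r=\Theta(\sqrt d)$, and a batch of size $d+s$ has $s+1$ extra samples. The failure probabilities sum to $o(1)$.

Set $x_i=(1,u_i)/\sqrt2$. These unit vectors almost surely span $\mathbb R^d$, and $x_i^Tx_j=(1+u_i^Tu_j)/2\ge0$. Any representation of $x_j$ by the $x_i$ is also a representation of $u_j$ by the $u_i$, with the same coefficients. This proves the first statement.

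The lower bound applies to at least $5d-C\sqrt d\ge4d$ samples, which is half the pool. Together with Lemma 1, this gives (12). ■

Solving (12) for $s$ gives the number of labels needed for a prescribed cost $T$. For $\sqrt{2d}\le T\le cd^{3/4}$, the least $k$ with $W(d,k)\le T$ is $d+\Theta(d^2/T^2)$.

The same pool gives a tight bound for the $\ell^2$ problem. Every $d\times n$ matrix $X$ of rank $d$ has a spanning batch of $d+s$ columns with

$$\|\mathcal D^\dagger X\|_F^2\le\frac{d(n-d+1)}{s+1}.\tag{13}$$

Kozyrev and Osinsky [12] identify this as the best known bound. The sharpness result recalled in [11] concerns the different quantity $\|\mathcal D^\dagger\|_F/\|X^\dagger\|_F$, which depends on the coordinates.

**Corollary 1.** *For large $d$, $n=8d$ and $\sqrt d\le s\le d$, the bound (13) is optimal up to an absolute constant.*

*Proof:* Let $X$ be the pool of Theorem 2. Every spanning batch satisfies $\|\mathcal D^\dagger x\|_2^2\ge v_x(\mathcal D)^2/(2d)$. Summing over the pool gives $\|\mathcal D^\dagger X\|_F^2\ge cd^2/s$. ■

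### B. Sparseland Data Sets

In the sparseland model of [15], each class lies in its own subspace. The bound carries over with $d$ as the dimension of one class.

**Corollary 2.** *Let $d$ be sufficiently large, $q\ge1$ and $\sqrt d\le s\le d$. Among admissible pools contained in a union of $q$ subspaces of dimension $d$, the supremum of the optimal cost with $q(d+s)$ labels is $\Theta(d/\sqrt s)$. The lower bound holds for mutually orthogonal subspaces.*

*Proof:* For the upper bound, apply Lemma 1 in each class, taking the whole class if it has fewer than $d+s$ samples.

For the lower bound, place $q$ copies of the pool of Theorem 2 in orthogonal subspaces. Samples from other classes cannot shorten a representation. A batch of finite cost takes at least $d$ samples from every class, so it takes at most $d+2s$ from at least half of the classes. Each of these classes has mean cost at least $cd/\sqrt s$. ■

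### C. Greedy Selection on Uniform Data Sets

Lemma 3 also applies to procedures that can reach only a few batches. The greedy Algorithm 1 of [15] is one of them. Read literally, it gives every non-spanning batch the score $-\infty$, so its first $d-1$ steps are ties.

**Corollary 3.** *Run that algorithm with $k=d$ on a uniform pool of $4d$ samples, breaking ties by least index. With probability tending to one, its cost exceeds the optimum by a factor of at least $cd^{1/4}/\sqrt{\ln d}$.*

*Proof:* The output contains the first $d-1$ samples, so it belongs to a fixed family of at most $n$ batches. Lemma 3 with $r=\lceil\ln n\rceil$ bounds its cost below by $cd/\sqrt{\ln d}$. Theorem 1 bounds the optimum above by $Cd^{3/4}$. ■

This is a ratio of costs on uniform pools. The guarantee stated in [15] is instead a ratio of shifted scores on admissible pools.

## V. Conclusion

With between $\sqrt d$ and $d$ extra labels, no selection rule improves on the worst-case $\ell^1$ cost of volume maximization by more than a constant factor, whatever its running time. On uniform pools with $4d\le n\le e^d$, we have found the order of the optimum for every batch size from $d$ to $2d$. These results concern the selection objective, and we make no claim about classification accuracy.

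Two questions remain. For $s<\sqrt d$, the worst case lies between the orders $d^{3/4}$ and $d/\sqrt{s+1}$, and Theorem 1 shows that the uniform pools considered here cannot raise the lower bound. In addition, Lemma 6 is an existence proof, and we do not know whether such a basis can be found in polynomial time.
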